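\documentclass{amsart}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{hyp}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\oo}{{\rm o}}

\begin{document}

\title{The optimal cost of idealized splitting with conditioning sets of finite VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With exact conditional sampling, Adaptive Multilevel Splitting estimates a small probability $p$ with relative error $\epsilon$ from about $(\log p)^2/\epsilon^2$ samples. We determine how much can be saved when the conditioning sets are chosen adaptively in a family of finite Vapnik--Chervonenkis dimension. In the worst case over continuous laws, and in the limit $p,\epsilon\to0$, every algorithm needs on average
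$(4+\oo(1))\,\epsilon^{-2}\lceil(1+\oo(1))|\log p|/\log(|\log p|/\epsilon^2)\rceil^2$
samples, however large the dimension. We construct an unbiased estimator which attains this bound and only conditions on unions of two intervals. With a single interval there is no gain at leading order, and in infinite dimension the lower bound can fail.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Consider a random variable $X$ with unknown law $\mu$, a threshold $a>0$, and the problem of estimating the small probability
$$p=\PP(X>a)>0$$
with a relative root mean square error $\epsilon$. We work under the following hypothesis.

\begin{hyp}\label{hyp:cont}
The law $\mu$ is carried by $(0,+\infty)$ and has no atom.
\end{hyp}

Direct Monte Carlo simulation uses $(1-p)/(p\epsilon^2)$ samples. The Adaptive Multilevel Splitting (AMS) algorithm~\cite{CG} moves a population of $n$ particles towards $a$ by repeatedly resampling the $k$ lowest ones. Br\'ehier, Leli\`evre and Rousset~\cite{BLR} studied it in the idealized setting, where exact samples from $\mathcal L(X|X>z)$ are available for every $z$. They proved that it is unbiased for all $k$. They also showed that, for fixed $k$ and $p$ and large $n$, the number of samples it needs is asymptotically
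\begin{equation}\label{eq:AMS}
\frac{(\log p)^2-\log p}{\epsilon^2}.
\end{equation}

Formula~\eqref{eq:AMS} serves as a benchmark for splitting methods. If $X=\xi(Y)$ for some reaction coordinate $\xi$, it does not depend on $\xi$. Thus, once conditioning is exact, nothing is gained by replacing one reaction coordinate by another. An algorithm could however use many reaction coordinates in the same run, choose them in view of the past samples, and condition on sets which are not nested. We ask how far below~\eqref{eq:AMS} it can go.

We therefore allow exact sampling from $\mathcal L(X|X\in S)$ for all $S$ in a family $\cS$. Recall that $\cS$ has Vapnik--Chervonenkis (VC) dimension at most $d$ if every set of $d+1$ points has a subset which is not its intersection with a member of $\cS$.

\begin{hyp}\label{hyp:VC}
The family $\cS$ has finite VC dimension.
\end{hyp}

We prove two results, in the limit where $p$ and $\epsilon$ go to $0$ at arbitrary relative speeds. The first is a lower bound (Theorem~\ref{th:lower}). Under Assumption~\ref{hyp:VC}, consider any algorithm, biased or not, which has relative error at most $\epsilon$ for all the laws satisfying Assumption~\ref{hyp:cont} with $p$ prescribed up to a factor $2$. In the worst case over these laws, its mean number of samples is at least
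\begin{equation}\label{eq:main}
\boxed{
\frac{4+\oo(1)}{\epsilon^2}\left\lceil\frac{(1+\oo(1))\,|\log p|}{\log\left(|\log p|/\epsilon^2\right)}\right\rceil^2 .
}
\end{equation}
The error terms depend neither on $\cS$ nor on its dimension. The second is a construction (Theorems~\ref{th:unbiased} and~\ref{th:upper}): the cost~\eqref{eq:main} is attained by an unbiased estimator which only conditions on the union of an interval and a half-line. This has the following consequences.
\begin{enumerate}[(i)]
\item For a fixed small $\epsilon$ and $p\to0$, the cost~\eqref{eq:AMS} can be divided by a factor of order $(\log|\log p|)^2$. No family of finite VC dimension gives more.
\item In the regime of~\cite{BLR}, where $p$ is fixed and small and $\epsilon\to0$, the constant $(\log p)^2-\log p$ can be replaced by a constant close to $4$. Between these two regimes, the optimal constant goes through the values $4,16,36,\ldots$ (Corollary~\ref{cor:regimes}).
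\item The whole gain occurs when passing from one interval to two. With one interval, AMS is optimal at leading order (Proposition~\ref{propo:ends}).
\end{enumerate}

Let us state the limits of these results. We count samples only, and ignore the cost of sorting. The lower bound is a worst case statement, and the hard laws depend on the algorithm. Finally, exact sampling on a disconnected set is a stronger idealization than the one in~\cite{BLR}, and the branching of trajectories does not provide it. The purpose of our algorithm is to show that~\eqref{eq:main} is exactly the limit of what conditioning can achieve under Assumption~\ref{hyp:VC}.

We now turn to earlier work. The case $k=1$ of idealized AMS was analyzed in~\cite{GHM}. It relies on the same Poisson process as nested sampling and the TPA algorithm of~\cite{HS}, see~\cite{W}. A central limit theorem and a large deviations principle are proved in~\cite{BGT,B}, and unbiasedness is extended beyond the idealized setting in~\cite{BGGLR}. For diffusions, it is shown in~\cite{CDGR} that no reaction coordinate gives AMS a smaller asymptotic variance than the idealized one; this bound concerns AMS only. A lower bound for general algorithms is obtained in~\cite{Ko} in a different model, where one samples Gibbs measures at chosen temperatures.

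Conditioning on general subsets of a finite set was introduced in distribution testing by~\cite{CFGM,CRS}. With intervals, masses and cardinalities are estimated at polylogarithmic cost in~\cite{RT,BCPSS}; the latter work uses TPA and has the factor $(\log p)^2$. With unrestricted subsets, the mass of a typical point can be estimated at a cost which is doubly logarithmic in the size of the domain, and this is optimal~\cite{AFL}. That method conditions on random subsets, which Assumption~\ref{hyp:VC} excludes. Our algorithm borrows from~\cite{CRS} the idea of comparing two masses by conditioning on their union. We know of no published estimator which improves on the order of~\eqref{eq:AMS} for all continuous laws using a family of finite VC dimension, nor of a published lower bound covering all such families.

The idea behind~\eqref{eq:main} is the following. With a given number of samples, one can cut a half-line into almost as many cells of nearly equal mass. Comparing the next half-line with random cells then allows a step as small as one cell, at a bounded cost per unit of relative variance. The proof that nothing better is possible has three steps.
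\begin{enumerate}[(i)]
\item We use Ramsey's theorem to find laws on which a given algorithm only exploits the ranks of its samples. Reductions of this type appear in~\cite{MSM} for decision trees and in~\cite{CDFS} for stopping rules. Here the conditioning sets must be controlled too.
\item Given the ranks, the masses of the cells between the samples have an explicit law.
\item We apply to this law a van Trees inequality~\cite{GL} along a vector field which stretches the logarithms of the masses. The choice of the field is guided by a known fact~\cite{RW}: under a probability vector with $m$ entries, the variance of the logarithm of the entries is at most about $\frac14(\log m)^2$.
\end{enumerate}

Section~\ref{sec:algo} describes the model and the algorithm, and Section~\ref{sec:ranks} contains the reduction to ranks. In Section~\ref{sec:unbiased} we prove that the estimator is unbiased and bound its variance. The results on the cost are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

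\section{Idealized algorithms with general conditioning sets}\label{sec:algo}

\subsection{Sampling from the conditional distributions $\mathcal L(X|X\in S)$}

By a family we always mean a collection $\cS=(S_u)_{u\in\mathcal U}$ of subsets of $(0,+\infty)$, indexed by a Polish space, such that $\{(u,x);\,x\in S_u\}$ is a Borel set. We write $\cI_1$, $\cI_2$ and $\cI_\infty$ for the families of intervals, of unions of two intervals, and of finite unions of intervals. The first two satisfy Assumption~\ref{hyp:VC}.

An \emph{$\cS$-algorithm} starts with a random seed whose law does not depend on $\mu$. At each step, it either stops and returns an output, or chooses an index $u$. These decisions are Borel functions of the seed and of the previous answers, defined for all sequences of answers. The set $S_u$ is called a \emph{query}. Its \emph{answer} is a new sample from $\mu(\cdot|S_u)$, or a failure symbol if $\mu(S_u)=0$. We denote by $N$ the number of queries.

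\subsection{Description of the two-interval algorithm}

The parameters are integers $n\ge2$, $b\geq2$ and $M\ge1$, and we set $r=b^2$. We first explain how one conditional probability is estimated.

\begin{algo}[Estimation of $q=\PP(X>z'|X>z)$, for $0\le z<z'\le a$]\label{algo:link}
Set $\nu=\mathcal L(X|X>z)$ and $B=(z',+\infty)$.

\noindent{\bf Number of cells:} Sample from $\nu$ until $r$ samples have fallen in $B$. Let $T$ be the number of samples used, and $K=\lceil T/r\rceil$.

\noindent{\bf Partition:} Draw $Kr-1$ new samples from $\nu$. Their order statistics of ranks $r,2r,\ldots,(K-1)r$ cut $(z,+\infty)$ into intervals $I_1,\ldots,I_K$.

\noindent{\bf Comparisons (independently for $l=1,\ldots,M$):} Draw one sample from $\nu$, and let $I$ be the interval of the partition which contains it. Then sample from $\mathcal L(X|X\in I\cup B)$ until $b$ of these new samples have fallen in $I$. Let $G_l$ be the number of these new samples which belong to $B$.

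\noindent{\bf Output:} $\hat q=(G_1+\cdots+G_M)/(KbM)$.
\end{algo}

The levels are chosen much as in AMS with $k=n-1$, so that they are far apart.

\begin{algo}[Two-interval splitting]\label{algo:main}
Set $Z^0=0$.

\noindent{\bf Levels (for $j\ge1$, while $Z^{j-1}<a$):} Draw $n$ samples from $\mathcal L(X|X>Z^{j-1})$. Let $Z^j$ be the minimum of $a$ and of the second largest sample. Denote by $J$ the index such that $Z^J=a$.

\noindent{\bf Output:} For $1\le j\le J$, run Algorithm~\ref{algo:link} with $(z,z')=(Z^{j-1},Z^j)$ and new samples, and call the result $\hat q_j$. Return $\hat p=\hat q_1\cdots\hat q_J$.
\end{algo}

\subsection{About Assumption~\ref{hyp:VC}}

Our lower bound also applies to systems in higher dimension. Suppose that $X=\xi(Y)$, and that $Y$ can be sampled conditionally on $\{\xi_u(Y)>z\}$, for a collection of reaction coordinates $\xi_u$ whose superlevel sets have finite VC dimension. This is the case for polynomials of bounded degree, and for piecewise polynomial neural networks with a fixed architecture~\cite{GJ}. Assume that there is a Borel map $\phi$ with $\xi(\phi(x))=x$ for all $x>0$. On the laws of the form $Y=\phi(X)$, such an algorithm is an $\cS$-algorithm for the sets $\phi^{-1}(\{\xi_u>z\})$, which satisfy Assumption~\ref{hyp:VC}. Hence the lower bound holds in the worst case over the law of $Y$.

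On the other hand, up to their endpoints, the queries of Algorithm~\ref{algo:main} are superlevel sets of cubic polynomials in $X$.

\section{Reduction to ranks}\label{sec:ranks}

\subsection{Notation and statement}

A \emph{history} $\omega$ of length $t$ is the following combinatorial object. Start with two ordered cells $A^-$ and $A^+$, which stand for $(0,a)$ and $(a,+\infty)$. For $j=1,\ldots,t$, choose a set $\Sigma_j$ of current cells and a cell $\Gamma_j$ in this set, and replace $\Gamma_j$ by two adjacent cells. This represents a query $\Sigma_j$ whose answer falls in $\Gamma_j$. We number the final cells from $1$ to $m=t+2$, and identify $A^\pm$, $\Sigma_j$ and $\Gamma_j$ with the sets of final cells which descend from them. For $w\in\R^m$, we write $w(\Sigma)=\sum_{i\in\Sigma}w_i$.

Given $p\in(0,1)$, cut $[0,1]$ at $1-p$, and then cut $\Gamma_1,\ldots,\Gamma_t$ successively at uniform points. Let $w$ be the vector of the lengths of the final cells. We define a measure $\lambda^p_\omega$, with total mass $P_\omega(p)$, by
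$$\lambda_\omega^p(f)=\E\Bigl[f(w)\prod_{j=1}^t\frac{w(\Gamma_j)}{w(\Sigma_j)}\Bigr].$$
The $t$ random cut points have density $\prod_jw(\Gamma_j)^{-1}$ on the region where all $t+1$ cut points are in the order prescribed by $\omega$. Passing from the cut points to their spacings has Jacobian $1$. Hence, with $dw=dw_1\cdots dw_{m-1}$ on the simplex,
\begin{equation}\label{eq:density}
\int_0^1\lambda^p_\omega(f)\,dp=\int f(w)\prod_{j=1}^t\frac1{w(\Sigma_j)}\,dw .
\end{equation}

We call \emph{result} of a run the pair $\rho$ formed by its output and its number of queries $N(\rho)$.

\begin{propo}\label{propo:ranks}
Under Assumption~\ref{hyp:VC}, consider an $\cS$-algorithm which makes at most $\bar N$ queries and has finitely many possible outputs. There exist numbers $\kappa(\omega,\rho)\ge0$, which vanish when the length of $\omega$ exceeds $N(\rho)$, with the following property. For every $p\in(0,1)$, there is a sequence of laws $\mu_{R,p}$ satisfying Assumption~\ref{hyp:cont}, along which $\mu_{R,p}((a,+\infty))\to p$ and, for every $\rho$,
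$$\PP_{\mu_{R,p}}(\text{the result is }\rho)\longrightarrow\sum_\omega\kappa(\omega,\rho)P_\omega(p).$$
\end{propo}

The important point is that $\kappa$ does not depend on $p$.

\subsection{Construction of the blocks}

Let $d\geq1$ bound the VC dimension of $\cS$. We say that a set $S$ \emph{splits} two probability measures $\nu,\nu'$ unless $\nu(S)=\nu'(S)\in\{0,1\}$.

\begin{lemme}\label{lem:blocks}
Let $O\subset(0,+\infty)$ be a nonempty open interval and let $R'\ge1$. There exist atomless probability measures $\nu_1,\ldots,\nu_{R'}$, with disjoint supports in $O$, such that no $S\in\cS$ splits $d+1$ pairs $(\nu_{i_l},\nu_{i'_l})$ with $i_0<i'_0<i_1<\cdots<i_d<i_d'$.
\end{lemme}

We use the Kuratowski--Mycielski theorem in the following form~\cite[Theorem 19.1 and Exercise 8.8]{Ke}. If $F\subset O^{d+1}$ is meager, then a comeager set of compact subsets of $O$, for the Vietoris topology, are perfect and contain no $d+1$ distinct points forming a tuple in $F$.

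\medskip\noindent{\bf Proof of Lemma~\ref{lem:blocks}:}
For $\sigma\in\{0,1\}^{d+1}$, let $F_\sigma$ be the set of $(x_0,\ldots,x_d)$ such that no $S\in\cS$ satisfies $\mathbf 1_S(x_l)=\sigma_l$ for all $l$. Its complement is analytic, so $F_\sigma$ has the Baire property. The sets $F_\sigma$ cover every product of $d+1$ disjoint open intervals. One of them is therefore comeager in a product of open subintervals.

Start with a large finite number of disjoint open intervals $O_i\subset O$. Treat the tuples $i_0<\cdots<i_d$ one after the other, shrinking the intervals so that some $F_\sigma$ is comeager in $O_{i_0}\times\cdots\times O_{i_d}$. By Ramsey's theorem, we can keep $R'$ intervals for which $\sigma$ is always the same.

The union $F$ of the sets $(O_{i_0}\times\cdots\times O_{i_d})\setminus F_\sigma$ is meager, and the compact sets which meet every $O_i$ form a nonempty open set. So one of them, say $C$, is perfect and contains no tuple of $F$. Each $C\cap O_i$ contains a Cantor set, on which we choose an atomless law $\nu_i$.

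If $S$ splits the $d+1$ pairs, we can pick $x_l$ in the support of $\nu_{i_l}$ or of $\nu_{i_l'}$ with $\mathbf 1_S(x_l)=\sigma_l$. This contradicts $(x_0,\ldots,x_d)\in F_\sigma$.
\qed

\subsection{Proof of Proposition~\ref{propo:ranks}}

Let $R$ be a large integer and $\eta=R^{-\bar N-2}$. Apply Lemma~\ref{lem:blocks} in $(0,a)$ and in $(a,+\infty)$, with $R'$ to be chosen. We call \emph{blocks} the resulting measures $\nu_i^-$ and $\nu_i^+$. A \emph{chain} is a sequence of blocks with strictly increasing indices, in which the signs $-$ precede the signs $+$. We denote by $S_s$ the $s$-th query, with $S_s=\emptyset$ for $s>N$.

\medskip\noindent\emph{Step 1: simulated runs.}
A \emph{script} for a chain is a sequence $(e_1,\ldots,e_{\bar N})$ made of symbols $*$ and of distinct blocks of the chain. It defines a \emph{simulated run} of the algorithm. If $e_s$ is a block, the $s$-th answer is drawn from $e_s$, whatever the query. If $e_s=*$, it is drawn from the sum of the blocks among $e_1,\ldots,e_{s-1}$, conditioned on $S_s$; it is the failure symbol if this sum gives no mass to $S_s$.

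The \emph{record} of the run consists of its result and, for each $s$ and each block $\nu$ of the chain, of whether $\nu(S_s)$ is $0$, $1$ or neither. In scripts and records, blocks are named by their position in the chain.

Color each set of at most $2\bar N+2$ indices by the list of the probabilities of all events on the record, for all choices of signs and scripts, rounded down to multiples of $\eta$. The number of colors does not depend on $R'$. If $R'$ is large enough, Ramsey's theorem gives a set $\mathcal H$ of $R+\bar N+2d/\eta$ indices on which the color depends only on the cardinality. Thus:
\begin{itemize}
\item[(H)] For a chain of at most $2\bar N+2$ blocks, the probability of an event on the record changes by at most $\eta$ when the indices are moved inside $\mathcal H$, keeping their order.
\end{itemize}

Consider the chain formed by the first $R$ indices of $\mathcal H$, where exactly the last $\lfloor pR\rfloor$ signs are $+$. Let $\mu=\mu_{R,p}$ be the average of its blocks. A block is \emph{visited} once an answer has fallen in its support. The visited blocks and the change of sign divide the unvisited blocks into groups of consecutive blocks, which we call \emph{cells}. A query $S$ is \emph{regular} if, in each current cell, either $\nu(S)=0$ for all the blocks $\nu$, or $\nu(S)=1$ for all of them. In the latter case we say that $S$ contains the cell.

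\medskip\noindent\emph{Step 2: simulated queries are regular.}
Fix a script, a time $s$, and two adjacent blocks $\nu,\nu'$ of the same sign which are not among $e_1,\ldots,e_{s-1}$. Let $\beta$ be the probability that $S_s$ splits them. This event only involves the chain formed by $\nu$, $\nu'$ and the blocks among $e_1,\ldots,e_{s-1}$.

Move the indices of the latter blocks inside $\mathcal H$, so as to leave $2d/\eta$ consecutive indices free at the position of $\nu,\nu'$. These indices form $d/\eta$ consecutive pairs. By (H), each pair is split with probability at least $\beta-\eta$. By Lemma~\ref{lem:blocks}, at most $d$ pairs are split simultaneously. Hence $\beta\le2\eta$. Summing over adjacent blocks, we obtain, provided the cells before time $s$ have at least two blocks each,
\begin{equation}\label{eq:irregular}
\PP(S_s\text{ is not regular in the simulated run})\le2\eta R.
\end{equation}

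\medskip\noindent\emph{Step 3: comparison with the true run.}
A regular query is \emph{large} if it contains a cell. We say that a run is \emph{good} up to a given time if, until then:
\begin{itemize}
\item all queries are regular;
\item each large query is answered in one of the cells it contains;
\item after the $j$-th large query, each cell has at least $R^{2^{-j-1}}$ blocks.
\end{itemize}
The last condition holds for $j=0$ when $R$ is large. A good run defines a script: $e_s$ is the newly visited block if $S_s$ is large, and $e_s=*$ otherwise.

Now run the algorithm on $\mu$. The answer to a regular query which is not large has exactly the law prescribed by $*$. The answer to a large query $S$ falls in a given block of a cell contained in $S$ with probability $1/(R\mu(S))$, and it is then distributed according to this block. Fix a script, and restrict to the runs which are good up to time $s$ and follow the script until then. There, the law of the seed and of the first $s$ answers in the true run has density
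\begin{equation}\label{eq:LR}
\prod_{s'\le s,\ S_{s'}\text{ large}}\frac1{R\mu(S_{s'})}\le1
\end{equation}
with respect to their law in the simulated run.

By~\eqref{eq:irregular}, the true run first ceases to be good through an irregular query with probability at most $2\eta R\bar N(R+1)^{\bar N}$. It first ceases to be good through the answer to the $j$-th large query with probability at most $(\bar N+2R^{2^{-j-1}}+2)/R^{2^{-j}}$, since this answer must fall in a visited block or near an end of a cell. Both bounds vanish as $R\to+\infty$. So the true run is good with probability tending to $1$.

\medskip\noindent\emph{Step 4: passing to the limit.}
The large queries of a good run define a history. Fix a history $\omega$ of length $t$, a result $\rho$, and a set $\mathcal T\subset\{1,\ldots,N(\rho)\}$ of $t$ times for the large queries. Call a choice of the $t$ visited blocks admissible if it is compatible with $\omega$ and with the condition on the sizes of the cells. Each admissible choice determines a script.

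For such a script, pick one witness block in each final cell. In the simulated run, consider the event that the result is $\rho$ and that, for each $s$ and each witness $\nu$,
$$\nu(S_s)=\begin{cases}1&\text{if $s$ is the $j$-th element of $\mathcal T$ and the cell of $\nu$ belongs to $\Sigma_j$},\\0&\text{otherwise.}\end{cases}$$
This is an event on the record of a chain of $2t+2$ blocks, whose signs and script are determined by $(\omega,\mathcal T)$. By (H), its probability is within $\eta$ of a number $\kappa_R(\omega,\rho,\mathcal T)\in[0,1]$ which depends neither on $p$ nor on the chosen blocks. When all queries are regular, it coincides with the event that the run is good, follows the script, and has history $\omega$ and result $\rho$. By~\eqref{eq:irregular}, the two probabilities differ by at most $2\eta R\bar N$.

Let $\#\Sigma_j$ and $\#\Gamma_j$ be the numbers of blocks in the corresponding cells at the time of the $j$-th large query $S$. In a good run, $|R\mu(S)-\#\Sigma_j|\le\bar N$, and $\#\Sigma_j\to+\infty$ uniformly. By~\eqref{eq:LR}, the true run is good with data $(\omega,\rho,\mathcal T)$ with probability
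$$\bigl(\kappa_R(\omega,\rho,\mathcal T)+\oo(1)\bigr)\sum_{\text{admissible choices}}\ \prod_{j=1}^t\frac1{\#\Sigma_j}.$$
The sum equals $\E[\mathbf 1_{\rm admissible}\prod_j\#\Gamma_j/\#\Sigma_j]$, where the $j$-th block is chosen uniformly in $\Gamma_j$. Generate these choices from the uniform variables which define $\lambda^p_\omega$. By bounded convergence, the sum tends to $P_\omega(p)$.

Finally, extract a subsequence of values of $R$, the same for all $p$, along which the finitely many numbers $\kappa_R$ converge. We define $\kappa(\omega,\rho)$ as the sum of their limits over $\mathcal T$.
\qed

\section{The two-interval estimator is unbiased}\label{sec:unbiased}

In this section we set
$$v=\frac{2b+1}{(b^2-1)M}.$$

\begin{theo}\label{th:unbiased}
Under Assumption~\ref{hyp:cont}, if $p>0$, Algorithm~\ref{algo:main} stops almost surely and $\E[\hat p]=p$. Moreover,
$$\frac{\Var(\hat p)}{p^2}\le\E\bigl[(1+v)^J\bigr]-1,\qquad \E[N]\le\E[J]\bigl((2b+1)M+(3b^2+1)n\bigr),$$
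and $\PP(J>j)\le p^{-1}\bigl(2/(n+1)\bigr)^j$ for all $j\geq0$.
\end{theo}

We first study one factor.

\begin{lemme}\label{lem:link}
Algorithm~\ref{algo:link} satisfies $\E[\hat q]=q$ and $\E[\hat q^2]\le(1+v)q^2$. Its mean number of queries is at most $(2b+1)M+3r/q$.
\end{lemme}

\noindent{\bf Proof:}
Let $W_i=\nu(I_i)$, and let $\E'$ denote the expectation given $T$ and the partition. Suppose that $I=I_i$ in the first comparison. Then $G_1$ is a sum of $b$ independent terms, one for each visit to $I_i$. Each term is the sum of a geometric variable on $\{0,1,\ldots\}$ with mean $\nu(B\setminus I_i)/W_i$, and of an independent Bernoulli variable with mean $\nu(B\cap I_i)/W_i$. Its mean is $q/W_i$, and its variance is at most $q/W_i+q^2/W_i^2$. Since $I=I_i$ with probability $W_i$,
\begin{equation}\label{eq:moments}
\E'[G_1]=Kbq,\qquad\E'\Bigl[\Bigl(\frac{G_1}{Kbq}\Bigr)^2\Bigr]\le\frac1{bKq}+\Bigl(1+\frac1b\Bigr)\frac1{K^2}\sum_{i=1}^K\frac1{W_i}.
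\end{equation}
In particular, $\E'[\hat q]=q$ whatever the partition.

Given $T$, the vector $W$ has the Dirichlet law with parameters $(r,\ldots,r)$, so $\E[1/W_i\,|\,T]=(Kr-1)/(r-1)$. The variable $T$ is negative binomial, with $\E[T]=r/q$ and $\E[1/(T-1)]=q/(r-1)$. Hence both $1/(Kq)$ and $K^{-2}\sum_i1/W_i$ have mean at most $r/(r-1)$. The comparisons are conditionally independent, so~\eqref{eq:moments} gives
$$\frac{\Var(\hat q)}{q^2}\le\frac1M\Bigl(\Bigl(1+\frac2b\Bigr)\frac r{r-1}-1\Bigr)=v.$$

The first two stages use at most $2T+r$ queries, hence at most $3r/q$ on average. Given the partition, the mean number of queries in one comparison is
$$1+b\sum_{i=1}^K\nu(I_i\cup B)=1+b\bigl(1+(K-1)q\bigr).$$
Since $K-1\le T/r$, its expectation is at most $1+2b$.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:unbiased}:}
Let $\beta_j$ be the mass that $\mathcal L(X|X>Z^{j-1})$ puts above the second largest sample of step $j$. It has the law ${\rm Beta}(2,n-1)$ and is independent of the previous steps. Thus $\E[\beta_j]=2/(n+1)$ and $\E[1/\beta_j]=n$. We extend $(\beta_j)$ to an i.i.d.\ sequence after step $J$. On $\{J>j\}$, we have $\beta_1\cdots\beta_j=\mu((Z^j,+\infty))\ge p$, and Markov's inequality gives the bound on $\PP(J>j)$.

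Let $q_j=\mu((Z^j,+\infty))/\mu((Z^{j-1},+\infty))$, so that $q_1\cdots q_J=p$ and $q_j\ge\beta_j$. Given the levels, the $\hat q_j$ are independent. By Lemma~\ref{lem:link}, $\hat p$ has conditional mean $p$, and conditional second moment at most $(1+v)^Jp^2$. The same lemma yields
$$\E[N]\le\sum_{j\ge1}\E\bigl[\mathbf 1_{J\ge j}\bigl(n+(2b+1)M+3r/\beta_j\bigr)\bigr].$$
We conclude since $\{J\ge j\}$ is independent of $\beta_j$.
\qed

\section{Optimal computational cost: results}\label{sec:results}

\subsection{Definition of the cost}

Let $p_0$ and $\epsilon$ be small positive numbers. We denote by $\mathcal M(p_0)$ the set of laws which satisfy Assumption~\ref{hyp:cont} and $p_0\le p\le2p_0$. An algorithm with output $\hat p$ has \emph{accuracy} $\epsilon$ if
$$\E_\mu\bigl[(\hat p/p-1)^2\bigr]\le\epsilon^2\qquad\text{for all }\mu\in\mathcal M(p_0).$$
Its \emph{cost} is $\sup_{\mu\in\mathcal M(p_0)}\E_\mu[N]$. We define $\mathbf N_\cS(p_0,\epsilon)$ as the infimum of the costs of the $\cS$-algorithms with accuracy $\epsilon$. These algorithms may be biased, and may depend on $p_0$ and $\epsilon$. We set
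$$L=-\log p_0,\qquad\Delta=\log(L/\epsilon^2).$$

\subsection{Asymptotic behavior of the optimal cost}

\begin{theo}\label{th:upper}
For every $\delta\in(0,1)$, there is $c(\delta)>0$ with the following property. If $p_0,\epsilon\le c(\delta)$, one can choose $n$, $b$ and $M$ such that, for every law satisfying Assumption~\ref{hyp:cont} and $p\ge p_0$, Algorithm~\ref{algo:main} has $\Var(\hat p)\le\epsilon^2p^2$ and
$$\E[N]\le\frac{4+\delta}{\epsilon^2}\Bigl\lceil(1+\delta)\frac L\Delta\Bigr\rceil^2.$$
\end{theo}

\begin{theo}\label{th:lower}
For every $\delta\in(0,1)$, there is $c(\delta)>0$ such that, for all $p_0,\epsilon\le c(\delta)$ and every family $\cS$ satisfying Assumption~\ref{hyp:VC},
$$\mathbf N_\cS(p_0,\epsilon)\ge\frac{4-\delta}{\epsilon^2}\Bigl\lceil(1-\delta)\frac L\Delta\Bigr\rceil^2.$$
\end{theo}

Letting $\delta$ go to $0$ gives the following equivalents.

\begin{cor}\label{cor:regimes}
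Let $\cS$ contain $\cI_2$ and satisfy Assumption~\ref{hyp:VC}, and let $p_0,\epsilon\to0$.
\begin{enumerate}[(i)]
\item If $\log(1/\epsilon)=\oo(L)$, then $\mathbf N_\cS(p_0,\epsilon)\sim4L^2/(\epsilon^2\Delta^2)$.
\item If $\epsilon=p_0^\alpha$, where $\alpha>0$ is fixed and $1/(2\alpha)$ is not an integer, then $\epsilon^2\,\mathbf N_\cS(p_0,\epsilon)\to4\lceil1/(2\alpha)\rceil^2$.
\end{enumerate}
\end{cor}

Neither of the two conditions on $\cS$ can be dropped.

\begin{propo}\label{propo:ends}
\begin{enumerate}[(i)]
\item When $p_0,\epsilon\to0$, we have $\mathbf N_{\cI_1}(p_0,\epsilon)\sim L^2/\epsilon^2$, and AMS attains this cost.
\item For fixed $\epsilon$ and $p_0\to0$, we have $\mathbf N_{\cI_\infty}(p_0,\epsilon)={\rm O}(L)$.
\end{enumerate}
\end{propo}

We include this proposition for comparison. Item (i) is a standard argument of Cram\'er--Rao type, and item (ii) adapts the random reference sets of~\cite{AFL} to continuous laws.

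\section{Proof of the cost estimates}\label{sec:proofs}

We prove Theorem~\ref{th:upper} in Section~\ref{sec:upper}. The proof of Theorem~\ref{th:lower} is divided as follows.
\begin{itemize}
\item In Section~\ref{sec:bayes}, we put a prior on $p$ and compute the conditional law of the masses of the cells.
\item In Section~\ref{sec:ibp}, we derive an information inequality for this law along a general vector field.
\item In Section~\ref{sec:field}, we construct the vector field and conclude.
\end{itemize}
Proposition~\ref{propo:ends} is proved in Section~\ref{sec:ends}. The symbol $\oo(1)$ refers to the limit $p_0,\epsilon\to0$, with $\delta$ and the constants $b$ and $H$ below fixed. It is uniform in the law, the algorithm and the family $\cS$. The letter $C$ denotes absolute constants.

\subsection{Choice of the parameters}\label{sec:upper}

Fix $b$ such that $(2b+1)^2/(b(b-1))<4+\delta$, and set
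$$J_+=\Bigl\lceil(1+\delta)\frac L\Delta\Bigr\rceil,\qquad D_+=\frac\Delta{1+\delta/2},\qquad n=\lfloor2e^{D_+}\rfloor,\qquad M=\Bigl\lceil\frac{(2b+1)J_+}{b(b-1)\epsilon^2}\Bigr\rceil.$$
Since $L\le J_+\Delta/(1+\delta)$, we have $J_+D_+-L\ge\delta\Delta/6$. Let $J'=\max(J-J_+,0)$. By Theorem~\ref{th:unbiased}, $\PP(J'>i)\le e^{-\delta\Delta/6-iD_+}$ for all $i\ge0$. Hence $\E[2^{J'}]=1+\oo(1)$ and $\E[J]\le J_++\oo(1)$.

Our choice of $M$ gives $vJ_+\le\epsilon^2b/(b+1)$. By convexity in $v\in[0,1]$, we have $(1+v)^{J'}\le1+v(2^{J'}-1)$. Therefore
$$\frac{\Var(\hat p)}{p^2}\le e^{vJ_+}(1+\oo(v))-1\le\Bigl(\frac b{b+1}+\oo(1)\Bigr)\epsilon^2.$$
Finally, $J_+/\epsilon^2\ge e^\Delta/\Delta$, so that $n=\oo(M)$ and
$$\E[N]\le(1+\oo(1))\frac{(2b+1)^2}{b(b-1)}\frac{J_+^2}{\epsilon^2}.$$
This proves Theorem~\ref{th:upper}.
\qed

\subsection{The conditional law of the masses}\label{sec:bayes}

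We work with the parameter $\ell=\log(p/(1-p))$, and call $\ell_0$ its value at $p=3p_0/2$. Let $H\ge2$ be a constant, and set
$$\tau=H\epsilon,\qquad\mathcal W=[\ell_0-H\tau,\ell_0+H\tau].$$
For small $\epsilon$, the atomless laws with $\ell\in\mathcal W$ belong to $\mathcal M(p_0)$.

\begin{lemme}\label{lem:trunc}
Suppose that an $\cS$-algorithm has accuracy $\epsilon$ and cost at most $N_0$. Then there is an $\cS$-algorithm which makes at most $H^5N_0$ queries, returns a value $\hat\ell$ in a finite subset of $\mathcal W$, and satisfies, for all atomless laws with $\ell\in\mathcal W$,
$$\E[N]\le N_0,\qquad\E\bigl[(\hat\ell-\ell)^2\bigr]\le(1+1/H+\oo(1))\epsilon^2.$$
\end{lemme}

\noindent{\bf Proof:}
If the algorithm asks for more than $H^5N_0$ queries, interrupt it and return $\ell_0$. This has probability at most $H^{-5}$, and contributes at most $\epsilon^2/H$ to the mean square error. Otherwise, project $\hat p$ on the interval of probabilities corresponding to $\mathcal W$, and convert it into a value of $\ell$. By the mean value theorem, the error on $\ell$ is at most $(1+\oo(1))|\hat p/p-1|$. Then round to a finite $\epsilon^2$-net of $\mathcal W$.
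\qed

\medskip
Until the end of Section~\ref{sec:field}, we set
$$J=\Bigl\lceil(1-\delta)\frac L\Delta\Bigr\rceil,\qquad N_0=(4-\delta)\frac{J^2}{\epsilon^2},$$
and we assume for contradiction that $\mathbf N_\cS(p_0,\epsilon)<N_0$. Apply Lemma~\ref{lem:trunc} and then Proposition~\ref{propo:ranks}. For every $p$, the numbers $\kappa(\omega,\rho)P_\omega(p)$ sum to $1$. When $\ell$ is in the interior of $\mathcal W$, the two bounds of Lemma~\ref{lem:trunc} pass to the limit.

We define a probability space as follows. Draw $\ell$ from $\mathcal N(\ell_0,\tau^2)$, and then draw $(\omega,\rho,w)$ from $\kappa(\omega,\rho)\lambda^p_\omega(dw)$. Let $\hat\ell$ be the output in $\rho$, and $m$ the number of cells of $\omega$. We always have $m\le N(\rho)+2\le H^5N_0+2$, and $|\hat\ell-\ell|\le2|\ell-\ell_0|$ when $\ell\notin\mathcal W$. Gaussian tail bounds thus give
\begin{equation}\label{eq:bayes}
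\E\bigl[(\hat\ell-\ell)^2\bigr]\le(1+C/H+\oo(1))\epsilon^2,\qquad\E[m]\le(1+C/H)N_0+2.
\end{equation}

To remove the constraint $\sum_iw_i=1$, let $\zeta$ be an independent standard Gaussian variable, and set
$$y_i=e^\zeta\frac{w_i}{w(A^-)},\qquad\theta_i=\log y_i .$$
The map $(w,\zeta)\mapsto\theta$ is a bijection onto $\R^m$, and
$$\zeta=\log y(A^-),\qquad\ell=\log y(A^+)-\log y(A^-).$$

\begin{lemme}\label{lem:posterior}
Given $(\omega,\rho)$, the vector $\theta$ has a density proportional to $e^{-U}$, where
$$U(\theta)=\sum_\Sigma\log y(\Sigma)-\sum_{i=1}^m\theta_i+\frac{(\ell-\ell_0)^2}{2\tau^2}+\frac{\zeta^2}2,$$
and $\Sigma$ runs through the list of $m$ sets $A^-,A^+,\Sigma_1,\ldots,\Sigma_{m-2}$.
\end{lemme}

\noindent{\bf Proof:}
The factor $\kappa(\omega,\rho)$ does not depend on $w$, and $d\ell/dp=1/(w(A^-)w(A^+))$. By~\eqref{eq:density}, the conditional density of $(w,\zeta)$ is proportional to
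$$e^{-(\ell-\ell_0)^2/(2\tau^2)-\zeta^2/2}\prod_\Sigma w(\Sigma)^{-1}.$$
Let $Y=\sum_iy_i$. We have $dy=Y^{m-1}dY\,dw$, and $d\zeta=dY/Y$ at fixed $w$. Hence $dw\,d\zeta=\prod_iw_i\,d\theta$. The ratio $\prod_iw_i/\prod_\Sigma w(\Sigma)$ is homogeneous of degree $0$, so $w$ may be replaced by $y$ in it.
\qed

\subsection{An information inequality}\label{sec:ibp}

For each $\omega$, let $V$ be a smooth vector field on $\R^m$, bounded together with its derivatives of order $1$ and $2$.

\begin{lemme}\label{lem:ibp}
We have
$$\bigl(\E[V\cdot\nabla\ell]\bigr)^2\le\E\bigl[(\hat\ell-\ell)^2\bigr]\;\E\Bigl[\nabla^2U(V,V)+\sum_{i,k}\partial_kV_i\,\partial_iV_k\Bigr].$$
\end{lemme}

\noindent{\bf Proof:}
Set $\Xi_V=V\cdot\nabla U-{\rm div}\,V$. Condition on a value of $(\omega,\rho)$ with positive probability. Then $\hat\ell$ is constant, and $\ell$ and $\zeta$ have moments of all orders. All the derivatives of the functions $\log y(\Sigma)$ are bounded. Therefore, if a smooth function $f$ and its gradient are bounded by polynomials in $(|\ell|,|\zeta|)$, the field $fVe^{-U}$ and its divergence are integrable. The integral of this divergence vanishes, which means that
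$$\E[f\,\Xi_V]=\E[V\cdot\nabla f].$$
We use this identity with $f=\ell-\hat\ell$ and with $f=\Xi_V$. Setting $V'=(V\cdot\nabla)V$, direct differentiation gives the classical formula
$$V\cdot\nabla\Xi_V=\nabla^2U(V,V)+\sum_{i,k}\partial_kV_i\,\partial_iV_k+\Xi_{V'}.$$
The same integration by parts, with $V'$ and $f=1$, shows that $\E[\Xi_{V'}]=0$. After averaging over $(\omega,\rho)$, the claim is the Cauchy--Schwarz inequality for $\ell-\hat\ell$ and $\Xi_V$.
\qed

\medskip
For a nonempty set $\Sigma$ of cells, let $\langle V\rangle_\Sigma$ and $\Var_\Sigma(V)$ be the mean and the variance of $(V_i)_{i\in\Sigma}$ under the weights $y_i/y(\Sigma)$. Then
\begin{equation}\label{eq:derivatives}
V\cdot\nabla\log y(\Sigma)=\langle V\rangle_\Sigma,\qquad\bigl(\nabla^2\log y(\Sigma)\bigr)(V,V)=\Var_\Sigma(V).
\end{equation}
We thus look for a field with $\langle V\rangle_{A^+}-\langle V\rangle_{A^-}$ close to $J$, and with variance at most about $1/4$ on every set of cells.

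\subsection{Construction of the vector field}\label{sec:field}

Set $D=(1+\delta/2)\Delta$ and $\gamma=\sqrt{\log L}$. Then $\gamma\to+\infty$, $\gamma=\oo(\Delta)$, $\gamma=\oo(L)$, and
\begin{equation}\label{eq:JD}
(J-1)D\le(1-\delta/2)L.
\end{equation}
Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$, with $\psi'\le2$. Define
\begin{align*}
\psi_{j,i}&=\psi\Bigl(\frac{-\theta_i-jD}\gamma\Bigr),&Q_j&=e^{2\gamma-D}\sum_{i=1}^m\frac1{\cosh(\theta_i+jD)}\qquad(1\le j<J),\\
\psi_{J,i}&=\mathbf 1_{i\in A^+},&Q_J&=e^{2\gamma+(J-1)D}\,y(A^+),
\end{align*}
and
$$V_i=\sum_{j=1}^Jc_j\psi_{j,i},\qquad c_j=\frac1{1+Q_j}.$$
Roughly speaking, $V_i$ increases by one each time the mass of cell $i$ is divided by $e^D$, and once more on the rare event. The factor $c_j$ switches off step $j$ when too many cells have a mass near $e^{-jD}$.

We have $0\le V_i\le J$. Each derivative of $Q_j$ is bounded by a multiple of $Q_j$, so $V$ has the regularity required in Section~\ref{sec:ibp}. Since $e^{-|x|}\le1/\cosh x$, the cells with $\psi_{j,i}>0$ have total mass at most $e^{-2\gamma-(j-1)D}Q_j$. Hence
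\begin{equation}\label{eq:mass}
c_j\sum_{i=1}^m\psi_{j,i}\,y_i\le e^{-2\gamma-(j-1)D}\qquad(1\le j\le J).
\end{equation}

\begin{propo}\label{propo:field}
For $p_0$ and $\epsilon$ small enough:
\begin{enumerate}[(i)]
\item $\Var_\Sigma(V)\le(1/2+2e^{-\gamma/2})^2$ for all $\theta$ and all nonempty $\Sigma\subset\{1,\ldots,m\}$;
\item $\sum_{i,k}\partial_kV_i\,\partial_iV_k\le4m/\gamma^2+J^2$ for all $\theta$;
\item $\E[V\cdot\nabla\ell]\ge(1-\oo(1))J$.
\end{enumerate}
\end{propo}

\noindent{\bf Proof:}
(i) Let $j^*$ be the smallest $j\in\{1,\ldots,J-1\}$ such that $y(\Sigma)>e^{-jD-\gamma}$, and $j^*=J$ if there is none. We bound the standard deviation on $\Sigma$ of each term $c_j\psi_{j,\cdot}$. For $j<j^*$, we have $\psi_{j,i}=1$ on $\Sigma$, so the term is constant. For $j=j^*$, the term takes values in $[0,1]$, so its standard deviation is at most $1/2$. For $j>j^*$, by~\eqref{eq:mass}, its second moment is at most
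$$\frac{e^{-2\gamma-(j-1)D}}{y(\Sigma)}\le e^{-\gamma-(j-1-j^*)D}.$$
The triangle inequality gives the claim, since $e^{-D/2}\le1/2$.

(ii) Write $\partial_kV_i=g_i\mathbf 1_{i=k}+F_{ik}$, with $g_i=\sum_jc_j\partial_i\psi_{j,i}$ and $F_{ik}=\sum_j\psi_{j,i}\partial_kc_j$. Since $\gamma<D$, at most one $j$ contributes to $g_i$, and $|g_i|\le2/\gamma$. Next, $\sum_k|\partial_kQ_j|\le Q_j$, so that $\sum_k|\partial_kc_j|\le Q_j/(1+Q_j)^2\le1/4$. Thus $|F_{ik}|\le f_k:=\sum_j|\partial_kc_j|$, with $\sum_kf_k\le J/4$. It follows that
$$\sum_{i,k}\partial_kV_i\,\partial_iV_k\le\frac{4m}{\gamma^2}+\frac J\gamma+\frac{J^2}{16},$$
which gives the claim for $\gamma\ge2$.

(iii) By~\eqref{eq:derivatives}, $V\cdot\nabla\ell=\langle V\rangle_{A^+}-\langle V\rangle_{A^-}$. By~\eqref{eq:mass}, $\langle V\rangle_{A^-}\le2e^{-2\gamma-\zeta}$, which has expectation $\oo(1)$. We also have
$$\langle V\rangle_{A^+}\ge J-JQ_J-\sum_{j<J}Q_j.$$
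Indeed, the right-hand side is negative if $Q_J>1$. If $Q_J\le1$, then $\psi_{j,i}=1$ for all $j$ and all $i\in A^+$, and we use $c_j\ge1-Q_j$.

Since $y(A^+)=e^{\zeta+\ell}$, inequality~\eqref{eq:JD} gives $\E[Q_J]\le Ce^{2\gamma-\delta L/2}=\oo(1)$. For every real $x$, we have $\sum_j1/\cosh(x+jD)\le1+\pi/D\le2$. Moreover $J\le L$, so that $m\le CH^5J^2/\epsilon^2\le CH^5Je^\Delta$. Hence
$$\sum_{j<J}Q_j\le2me^{2\gamma-D}\le CH^5Je^{2\gamma-\delta\Delta/2}=\oo(J),$$
and the claim follows.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:lower}:}
By Lemma~\ref{lem:posterior} and~\eqref{eq:derivatives},
$$\nabla^2U(V,V)=\sum_\Sigma\Var_\Sigma(V)+\frac{(V\cdot\nabla\ell)^2}{\tau^2}+\frac{\ell-\ell_0}{\tau^2}\bigl(\Var_{A^+}(V)-\Var_{A^-}(V)\bigr)+\langle V\rangle_{A^-}^2+\zeta\,\Var_{A^-}(V).$$
We use $0\le V_i\le J$, items (i) and (ii) of Proposition~\ref{propo:field}, and then~\eqref{eq:bayes}:
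\begin{align*}
\E\Bigl[\nabla^2U(V,V)+\sum_{i,k}\partial_kV_i\,\partial_iV_k\Bigr]&\le\Bigl(\frac14+\oo(1)\Bigr)\E[m]+\frac{J^2}{\tau^2}+\frac1\tau+2J^2+1\\
&\le\Bigl(1-\frac\delta4+\frac CH+\oo(1)\Bigr)\frac{J^2}{\epsilon^2}.
\end{align*}
Insert this bound, item (iii) and~\eqref{eq:bayes} in Lemma~\ref{lem:ibp}, and divide by $J^2$. We obtain
$$1-\oo(1)\le\Bigl(1+\frac CH+\oo(1)\Bigr)\Bigl(1-\frac\delta4+\frac CH+\oo(1)\Bigr).$$
This is false if $H$ is chosen large enough in terms of $\delta$, and then $p_0$ and $\epsilon$ small enough. None of these choices depends on $\cS$.
\qed

\subsection{One interval, and arbitrarily many intervals}\label{sec:ends}
~

\noindent{\bf Proof of Proposition~\ref{propo:ends}(i):}
AMS with $k=1$ and $n$ particles is unbiased, has relative variance $p^{-1/n}-1$, and uses $n(1-\log p)$ samples on average~\cite{GHM,BLR}. The choice $n=\lceil L/\log(1+\epsilon^2)\rceil$ gives the upper bound.

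Conversely, apply Lemma~\ref{lem:trunc} to an $\cI_1$-algorithm with accuracy $\epsilon$ and cost $N_0$. Let $X/a$ be exponential with rate $\lambda=-\log p$, so that $|d\lambda/d\ell|\le1$. A standard exponential variable conditioned on an interval of length $h$ has variance $1-h^2/(4\sinh^2(h/2))\le1$. So, for $\ell\in\mathcal W$, the score of each answer with respect to $\ell$ is conditionally centered, with conditional variance at most $\lambda^{-2}=(1+\oo(1))/L^2$. The number of queries is bounded, hence the Fisher information of the whole run is at most $(1+\oo(1))N_0/L^2$.

The van Trees inequality~\cite{GL} bounds the Bayes quadratic risk from below by the inverse of the sum of the mean Fisher information and of the information of the prior. The squared cosine prior on $\mathcal W$ has information $\pi^2/(H^4\epsilon^2)$. Therefore
$$1\le\Bigl(1+\frac1H+\oo(1)\Bigr)\Bigl((1+\oo(1))\frac{N_0\epsilon^2}{L^2}+\frac{\pi^2}{H^4}\Bigr),$$
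and $H$ is arbitrary.
\qed

\medskip\noindent{\bf Proof of Proposition~\ref{propo:ends}(ii):}
Let $\alpha>0$ be small and $g=\lceil\alpha^{-2}\rceil$. Draw $x_1,\ldots,x_g$ from $\mu$. For each $i$, start from $I=(0,+\infty)$ and repeat the following operation $\lceil\log_2(g/(\alpha^2p_0))\rceil$ times: draw $x'$ from $\mu(\cdot|I)$, and replace $I$ by $\{x>0;\,|x-x_i|<|x'-x_i|\}$. Each operation multiplies $\mu(I)$ by an independent uniform variable. So, with probability at least $1-\alpha$, the $g$ final intervals have mass at most $\alpha p_0$.

Let $h$ be the smallest of their radii. Cover $(0,\max_ix_i]$ by consecutive intervals of length $h$, and call light those with mass at most $\alpha p_0$. Let $\varrho(x)$ be the largest radius of an interval centered at $x$ with mass at most $\alpha p_0$. By exchangeability, each of the sets $\{x;\,\varrho(x)<\min_i\varrho(x_i)\}$ and $(\max_ix_i,+\infty)$ has expected mass at most $1/g$. On the previous event, $h\le\min_i\varrho(x_i)$, so every point outside these two sets lies in a light interval. Hence, with probability at least $1-3\alpha$, the light intervals have total mass at least $1-2\alpha$.

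Keep each interval of the cover independently with probability $p_0$, and let $S$ be the union of those kept. On the event just described, the contribution of the light intervals to $\mu(S)/p_0$ has mean in $[1-2\alpha,1]$ and variance at most $\alpha$. The contribution of the others has mean at most $2\alpha$. So $\mu(S)/p_0\to1$ in probability as $\alpha\to0$, uniformly in $p_0$ and $\mu$.

Finally, draw $g$ samples conditionally on $S\cup(a,+\infty)$. Return $p_0$ times the ratio of the numbers of samples in $(a,+\infty)$ and in $S$, projected on $[p_0,2p_0]$; return $p_0$ if the denominator vanishes. For $\mu\in\mathcal M(p_0)$, the relative error is bounded by $1$ and tends to $0$ in probability, uniformly, as $\alpha\to0$. Thus some $\alpha=\alpha(\epsilon)$ gives accuracy $\epsilon$, with ${\rm O}(L)$ queries.
\qed

\end{document}
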